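# Dichotomies for Primitive Task Networks of Bounded Method Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which shapes of primitive task networks make planning easy when there are constantly many states (for plan existence and state reachability) or constantly many actions (for plan verification and action executability). We answer this for every class of shapes that is closed under deleting tasks and whose members can be built by decomposition methods of bounded generalized partial order width. On such a class, plan existence, plan verification and action executability are NP-complete if the class includes one of four explicit families, and polynomial-time solvable otherwise. The families are disjoint chains, disjoint out-stars, disjoint in-stars, and pairs of chains carrying nested time windows. State reachability obeys a different dichotomy, with six families. Finally, under the same bounds on states or actions, we show that for subgraph-closed classes of undirected cover graphs the boundary for all four problems is bounded vertex integrity.

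## 1 Introduction

In Hierarchical Task Network (HTN) planning, compound tasks are repeatedly replaced by small networks of subtasks. The process ends in a *primitive* network, a partially ordered set of actions, which must still be arranged into an executable plan. This last step is NP-hard in general [Erol et al., 1996], and its difficulty depends on the shape that the hierarchy has produced.

Consider a robot that inspects a tunnel. It opens a door, takes a measurement at some point during its inspection of the rest of the tunnel, and then closes the door. Unfolding this recursive method gives a chain of door operations together with measurements whose time windows are nested. We call this shape a *nest*. Is it easy to plan for one such robot? What about two robots that act on the same state?

Brand, Ganian, Mc Inerney and Wietheger [2025] studied how the structure of a network affects PLAN VERIFICATION, PLAN EXISTENCE, ACTION EXECUTABILITY and STATE REACHABILITY. For constant state spaces, they gave polynomial algorithms on networks of bounded generalized partial order width or bounded vertex cover number, and they proved hardness on disjoint chains. These results do not cover nests. We ask the general question behind this example: *what is the complete list of hard shapes that a hierarchy can produce?*

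**Our Contributions.** We say that a shape has *method width* at most $w$ if it can be generated, at any depth, by methods of generalized partial order width at most $w$. Every fixed finite set of methods generates shapes of bounded method width from a single task. Series-parallel orders have method width 1.

We classify all classes of bounded method width that are closed under deleting tasks (Theorems 9 and 10). With the quantity in Table 1 held constant, a problem is NP-complete if the class includes one of the listed families, and polynomial-time solvable otherwise.

| Problem | Held constant | Hard families |
|---|---|---|
| PLAN EXISTENCE | states | chains; out-stars; in-stars; two nests |
| PLAN VERIFICATION, ACTION EXECUTABILITY | actions | the same four |
| STATE REACHABILITY | states | chains; in-stars; two nests; out-stars below one task; out-stars beside one chain; out-stars beside one in-star |

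*Table 1: The classification for deletion-closed classes of bounded method width.*

In particular, one robot is easy, even alongside boundedly many chains and any number of bounded-size networks. Two robots are hard. Forests of out-stars separate the problems: on them, STATE REACHABILITY is easy and the other three are hard.

The main algorithm (Theorem 8) has two parts. First, wherever the network has no large nest, we add precedence constraints that make its width bounded without losing any plan. Second, we treat the large nests as calls on a single stack. A call can overlap with exponentially many sets of outside tasks, but these sets have only polynomially many isomorphism types.

The same tools settle the question for undirected cover graphs, with no assumption on method width. On a subgraph-closed class, and with the bounds of Table 1, all four problems are polynomial if vertex integrity is bounded and NP-complete otherwise (Theorem 11).

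**Related Work.** The closest work is that of Brand et al. [2025]. We use their hardness results for chains and their idea of merging equivalent actions. The hardness on stars that they quote from Lin and Bercher [2023] concerns PLAN VERIFICATION and does not bound the number of actions. Amarilli et al. [2017] give a verification algorithm for disjoint unions of bounded-width orders and orders with boundedly many classes of indistinguishable elements. These earlier algorithms for verification and executability allow unboundedly many actions, whereas ours do not.

Amarilli and Paperman [2018] pose the complementary question: they allow arbitrary orders, or arbitrary unions of chains, and ask which regular constraints are tractable. Balasubramanian [2026] restricts the solutions instead, by bounding how often a task is interrupted. Interleaving chains is XNLP-complete in the number of chains, even over two letters [Bodlaender and Mallem, 2026]. The exponents of our algorithms should therefore be expected to depend on the class.

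Several of our tools have precedents. Decomposition into bounded-width parts was used in sequencing by Sidney and Steiner [1986]. Lemma 5 is a form of the classical earliest-deadline exchange argument, and the summaries in Theorem 8 resemble those used for pushdown reachability. Theorem 2 combines a 3-PARTITION encoding in the style of Warmuth and Haussler [1984] with the Petri net technique of forcing loops to be maximal through a global count [Czerwiński et al., 2019]. The layout in Theorem 3 follows the idea of folding a levelled planar graph onto two tracks [Dujmović and Wood, 2005].

## 2 Preliminaries

Subposets are always induced, and $P$ *contains* $Q$ if it has a subposet isomorphic to $Q$. A class is *hereditary* if it is closed under containment. Connectivity and components refer to the comparability graph. We write $P\parallel Q$ for disjoint union, and $X\prec Y$ if every element of $X$ precedes every element of $Y$. A *downset* is closed under predecessors. A set is *convex* if it includes everything lying between two of its elements.

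The *width* of a poset is the size of its largest antichain. By Dilworth's theorem, it is also the size of a smallest partition into chains, which can be found in polynomial time. The *generalized partial order width* is the width left after isolated elements are deleted.

**Task Networks.** All input networks are primitive. Such a network is a triple $N=(T,\prec,\alpha)$, where $(T,\prec)$ is a poset on $n$ tasks, called the *shape*, and $\alpha$ labels tasks with actions. We also call actions *letters*. A *linearization* is a total order extending $\prec$, and its sequence of labels is a *word of $N$*. Isomorphisms of networks preserve labels.

A state is a set of propositions. An action $a$ is executable in a state $s$ if $\mathrm{prec}(a)\subseteq s$, and it leads to $(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. The *state transition graph* records these transitions on all states reachable from the initial state $s_0$. Each of our problems receives $N$, the actions and $s_0$.

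> **PLAN VERIFICATION.** Is a given plan $p$ an executable word of $N$?
>
> **PLAN EXISTENCE.** Does $N$ have an executable word?
>
> **ACTION EXECUTABILITY.** Does some word of $N$ have an executable prefix that covers a given multiset of actions?
>
> **STATE REACHABILITY.** Does some word of $N$ have an executable prefix that leads to a superset of a given state $s_g$?

An instance of PLAN EXISTENCE or STATE REACHABILITY is *$k$-bounded* if its state transition graph has at most $k$ states. An instance of either other problem is *$k$-bounded* if it has at most $k$ actions.

A problem is *tractable* on a class of shapes if, for every fixed $k$, its $k$-bounded instances with these shapes are solvable in polynomial time. It is *hard* on the class if it is NP-complete there for one fixed set of actions and one fixed initial state. Membership in NP is immediate throughout.

Let ACCEPTANCE be the problem of deciding whether a given nondeterministic finite automaton accepts some word of a given network.

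**Observation 1.** *For fixed $k$, the $k$-bounded instances of all four problems reduce in polynomial time to ACCEPTANCE over an alphabet of constant size, with the shape unchanged.*

*Proof.* For PLAN EXISTENCE, merge actions that label the same transitions. At most $(k+1)^k$ letters remain, and we use the state transition graph with all states accepting. For STATE REACHABILITY, instead turn the target states into sinks that loop on every letter, and let only these accept.

For PLAN VERIFICATION, test whether $p$ is executable and use a path spelling $p$. For ACTION EXECUTABILITY, a reachable state is determined by the order of the last occurrences of the actions, so there are constantly many states. Add one counter up to $n$ per action, and move to an accepting sink once the multiset is covered. ∎

**Method Width.** Decomposing a task *substitutes* a poset for it: the new elements inherit its relations to the rest of the network.

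**Definition 1.** The *method width* of a poset is the least $w\ge1$ such that the poset can be obtained from one element by repeatedly substituting posets of generalized partial order width at most $w$.

Deleting elements does not increase method width. A *module* is a nonempty set $M$ such that every outside element is below all of $M$, above all of $M$, or incomparable to all of $M$. The elements of the last kind form the set $\mathrm{Inc}(M)$. A poset with at least four elements is *prime* if its only modules are the singletons and the whole set.

Every poset has a *modular decomposition*, computable in polynomial time [Möhring and Radermacher, 1984]. This is a tree of modules with root $T$ and singleton leaves, in which each inner node is partitioned into its children. The order among the children, called the *quotient*, is of one of three kinds:

- an antichain, in which case the node is *parallel* and its children are its components;
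- a chain, in which case the node is *series* and none of its children is series;
- a prime poset.

Non-parallel nodes are connected. Every child of a non-series node has an incomparable sibling.

**Observation 2.** *If $P$ has method width at most $w$, then its prime subposets, and the quotients at its non-parallel nodes, have width at most $w$.*

*Proof.* Write $P$ as a poset $Q$ of generalized partial order width at most $w$ whose elements have been replaced by smaller posets of method width at most $w$. If a prime subposet lies inside one part, use induction. Otherwise it meets each part at most once. It is then a subposet of $Q$ with no isolated element. Finally, every quotient is isomorphic to a subposet of $P$. ∎

**The Families.** Let $C_t$ be the chain on $t$ elements. An *out-star* has a centre below pairwise incomparable leaves, and an *in-star* is its reverse. Let $\Lambda_t$ be the in-star with $t$ leaves.

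- $\mathsf{Ch}_t$ consists of $t$ disjoint copies of $C_t$.
- $\mathsf{Out}_t$ and $\mathsf{In}_t$ consist of $t$ disjoint out-stars and in-stars, respectively, each with $t$ leaves.
- $\mathsf{Out}^\top_t$ is $\mathsf{Out}_t$ with a new greatest element.
- $\mathsf{Nest}_0$ is empty. To obtain $\mathsf{Nest}_t$ from $\mathsf{Nest}_{t-1}$, add an isolated element, then a greatest element, then a least element.
- The *double nest* is $\mathsf{DN}_t=\mathsf{Nest}_t\parallel\mathsf{Nest}_t$.

We drop the index to denote a whole family. For example, $\mathsf{Out}\parallel C$ consists of the posets $\mathsf{Out}_t\parallel C_t$. Hardness on a family means hardness on the subposets of its members. Each member of a family contains the previous one, so a hereditary class that does not include a family omits all of its sufficiently large members.

## 3 Intractable Task Networks

PLAN VERIFICATION, PLAN EXISTENCE and STATE REACHABILITY are hard on $\mathsf{Ch}$ [Brand et al., 2025, Theorems 1 and 2]. Hardness of PLAN EXISTENCE always transfers to ACTION EXECUTABILITY, by requesting the multiset of all task labels. We now treat the other families.

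**From Verification to Existence.** Our reductions first produce a pair $(N,p)$ for PLAN VERIFICATION, using actions without preconditions or effects. A fixed state space cannot store $p$, but it may be able to single out $p$ among the words of $N$.

Let $\mathcal A$ be an automaton with one initial and one final state. We call $(N,p)$ *$\mathcal A$-rigid* if $|p|=n$, $\mathcal A$ accepts $p$, and $\mathcal A$ accepts no word of $N$ different from $p$.

**Lemma 1.** *For every such $\mathcal A$ there are fixed actions and a fixed initial state with the following property. Given an $\mathcal A$-rigid pair $(N,p)$, one can add $n$ isolated helper tasks in polynomial time so that the result is a yes-instance of PLAN EXISTENCE exactly when $p$ is a word of $N$.*

*Adding a goal task above all helpers gives an equivalent instance of STATE REACHABILITY. This remains true if the goal task is placed above further tasks, or if the helpers are arranged in a suitable chain.*

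*Proof.* Use one proposition per state of $\mathcal A$, one proposition $f_\sigma$ per letter $\sigma$, and propositions READY and GOAL. Initially, READY and the initial state of $\mathcal A$ hold. The actions are as follows.

| Action | prec | del | add |
|---|---|---|---|
| transition $(q,\sigma,q')$ | $q$, READY | $q$, READY | $q'$, $f_\sigma$ |
| letter $\sigma$ | $f_\sigma$ | $f_\sigma$ | READY |
| goal | READY | none | GOAL |

Choose an accepting run on $p$ and create one helper for each of its steps. If $p$ is a word of $N$, alternate the steps of this run with a linearization that spells $p$. The goal task, if present, comes last. This respects the optional constraints when the helpers are chained in the order of the run.

Conversely, any execution alternates helpers with tasks of $N$. Suppose that all tasks are executed, or that GOAL is reached. Then all $n$ helpers have been executed, each followed by a task with its letter. The helpers form a walk from the initial state with the same multiset of transitions as the chosen run. Comparing in-degrees and out-degrees shows that this walk ends in the final state. Hence the tasks of $N$ spell an accepted word, which must be $p$. ∎

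**Stars.** The centres of out-stars can always be scheduled early, so the reduction has to prevent this using only a fixed automaton.

**Theorem 2.** *PLAN VERIFICATION, PLAN EXISTENCE and ACTION EXECUTABILITY are hard on $\mathsf{Out}$ and on $\mathsf{In}$. STATE REACHABILITY is hard on each of $\mathsf{In}$, $\mathsf{Out}^\top$, $\mathsf{Out}\parallel C$ and $\mathsf{Out}\parallel\Lambda$.*

*Proof.* In 3-PARTITION, we are given positive integers $s_1,\dots,s_{3m}<B$ with sum $mB$ and must split them into triples of sum $B$. This is NP-complete with unary input [Garey and Johnson, 1979].

For each $i$, create an out-star with centre labelled $c$, with $s_i$ leaves labelled $x$ and $B-s_i$ leaves labelled $y$. Add $mB$ two-element chains labelled $a\prec a'$ and $(m-1)B$ two-element chains labelled $b\prec b'$. Also add $B$ isolated tasks of each of the labels $b$ and $b'$. Let

$$p=\bigl(ccc\,(b'ax)^B(a'byy)^B\bigr)^m,$$

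and call its $m$ factors *rounds*.

The letters $a,a',b,b'$ of $p$ can always be matched: use the isolated $b'$-tasks in the first round and the isolated $b$-tasks in the last. A partition into triples then gives a linearization that handles one triple per round.

Conversely, suppose that $p$ is a word of $N$. Its first $j$ rounds use $3j$ centres and $3jB$ leaves. These must be all the leaves of those centres, and exactly $jB$ of them are labelled $x$. Thus the three stars of each round have sum $B$.

For rigidity, let $\mathcal A$ accept $\bigl(ccc\,(b'ax)^+(a'byy)^+\bigr)^+$. An accepted word of $N$ has $m$ rounds. Let $F_j$ and $G_j$ count the factors $b'ax$ and $a'byy$ in its first $j$ rounds, with $F_0=G_0=0$. The two-element chains imply

$$G_j\le F_j\le G_{j-1}+B.$$

Hence both $F_j-F_{j-1}$ and $G_j-G_{j-1}$ are at most $B$. Since $F_m=G_m=mB$, all these differences equal $B$, and the word is $p$.

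Reversing the order, the plan and the automaton gives a rigid construction on in-stars. Now apply Lemma 1. Isolated helpers preserve both kinds of shape. The helpers and the goal task form an in-star or, optionally, a chain. This gives hardness of STATE REACHABILITY on $\mathsf{In}$, $\mathsf{Out}\parallel\Lambda$ and $\mathsf{Out}\parallel C$. Placing the goal task above everything gives $\mathsf{Out}^\top$. ∎

**Double Nests.** The last source of hardness needs only two components.

**Theorem 3.** *All four problems are hard on $\mathsf{DN}$.*

*Proof Sketch (full proof in the appendix).* The two central chains compete for positions in the plan, and each local competition encodes a choice. A window connects a choice in the first half of the plan with one in the second half: it has room for its tasks exactly when it opens early or closes late. We fold a planar formula so that its connections form two nested families, one for each nest. ∎

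## 4 Tractable Task Networks

In this section, $w$, $t$ and the alphabet size are positive constants. We show that excluding $\mathsf{Ch}_t$, $\mathsf{Out}_t$, $\mathsf{In}_t$ and $\mathsf{DN}_t$ makes ACCEPTANCE easy at method width $w$. The first three exclusions limit how many large parts can run concurrently.

**Lemma 4.** *There is an $\ell=\ell(w,t)\ge2$ with the following property. In a poset of method width at most $w$ that contains none of $\mathsf{Ch}_t,\mathsf{Out}_t,\mathsf{In}_t$, every family of disjoint, mutually incomparable, connected sets of size at least $\ell$ has fewer than $3t$ members.*

*Proof.* Every sufficiently large connected graph has an induced $t$-clique, an induced star with $t$ leaves, or an induced path on $2w+2$ vertices [Diestel, 2012, Section 9.4]. In a comparability graph, such a path gives a prime subposet of width $w+1$, contrary to Observation 2. A clique gives a chain. By transitivity, an induced star gives an out-star or an in-star. Among $3t$ sets, one of these three outcomes would occur $t$ times. ∎

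Call a set *large* if it has at least $\ell$ elements, and *small* otherwise. A *cloud* is a network all of whose components are small. Let $\beta$ be the number of isomorphism types of small networks, which is a constant.

**Sorting Interchangeable Tasks.** We next identify precedence constraints that can be added at no loss.

**Definition 2.** A *sorting* of $X\subseteq T$ is a partition of $X$ into lists with the following property. Every linearization can be changed, by moving only tasks of $X$ among their positions, into a linearization with the same word in which each list appears in order. The *size* of the sorting is its number of lists.

Three rules follow directly from the definition.

- **(S1)** Sortings of disjoint sets combine into a sorting of their union, and the sizes add. Indeed, rearranging one set does not move the others.
- **(S2)** If $X_1\prec\dots\prec X_r$ have sortings of size at most $W$, then so does their union. For each $i$, concatenate their $i$-th lists.
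- **(S3)** A sorting within a module, viewed as a network of its own, is also a sorting in the whole network.

By Dilworth's theorem, disjoint modules with sortings of size at most $W$ and a quotient of width at most $b$ have a joint sorting of size at most $bW$.

Let $H$ be a digraph whose transitive closure is $\prec$. Unless stated otherwise, we take $H$ to be $\prec$ itself. A *bundle* is a sequence of disjoint sets $K_1,\dots,K_r$ such that:

1. there are no arcs between different sets;
2. each $K_i$ induces a copy of the same labelled digraph $K$, and we write $e_i$ for the copy of $e\in K$ in $K_i$;
3. for each $e$, as $i$ increases, the set of in-neighbours of $e_i$ outside the bundle can only grow, and the set of out-neighbours outside the bundle can only shrink.

**Lemma 5.** *The lists $(e_1,\dots,e_r)$, for $e\in K$, form a sorting of the bundle.*

*Proof.* Take a linearization. For each $e$, move $e_j$ to the $j$-th smallest of the positions occupied by $e_1,\dots,e_r$. The word is unchanged, so it remains to check the arcs of $H$.

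Let $(e,f)$ be an arc of $K$. The $j$ earliest copies of $f$ were preceded by $j$ distinct copies of $e$. Hence $e_j$ now precedes $f_j$.

An outside task with an arc to $e_j$ has arcs to all of $e_j,\dots,e_r$. It therefore precedes at least $r-j+1$ of the positions of the copies of $e$, including the $j$-th smallest. Arcs leaving the bundle are symmetric. ∎

Isomorphic components of a network form a bundle. Thus every cloud has a sorting of size at most $\beta\ell$. The next lemma extends this to much deeper networks.

**Lemma 6.** *A network of method width at most $w$ that contains none of $\mathsf{Ch}_t,\mathsf{Out}_t,\mathsf{In}_t,\mathsf{Nest}_t$ has a sorting of constant size, computable in polynomial time.*

*Proof Sketch (full proof in the appendix).* We rank each module by how much of a nest it contains and by how many large parts it can run concurrently. Inside a non-series node, take a minimal node of equal rank. The tasks beside it form a cloud. Moreover, either nothing lies above it or nothing lies below it. The components of the cloud therefore have only release constraints or only deadlines, and they fall into constantly many bundles. Everything else consists of modules of smaller rank. ∎

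**Allowing One Nest.** The windows of a nest do not form a bundle, since a later release comes with an earlier deadline. We handle them by recursion, using a short description of the tasks that overlap with each call.

Call a network *$b$-narrow* if it is given with a partition into modules, each a cloud, whose quotient has width at most $b$. Subnetworks inherit this property by restricting the partition.

**Lemma 7.** *For constant $b$, a $b$-narrow network has a sorting of size at most $b\beta\ell$. Its convex subsets can be assigned polynomial-time computable signatures, from a set of polynomial size, so that subsets with equal signatures are isomorphic.*

*Proof.* Partition the quotient into at most $b$ chains. The sorting follows from (S1)–(S3).

For a convex set $X$ and each chain, record the first and last cloud that $X$ meets, if any. By convexity, all clouds between them lie in $X$. For these two clouds, also record how many components of each isomorphism type their intersections with $X$ have.

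There are $n^{O(b\beta)}$ such records. They determine the isomorphism type of the intersection of $X$ with every cloud. Since the clouds are modules, they determine the isomorphism type of $X$. ∎

**Theorem 8.** *For fixed $w$, $t$ and alphabet size, ACCEPTANCE is polynomial-time solvable on networks of method width at most $w$ that contain none of $\mathsf{Ch}_t,\mathsf{Out}_t,\mathsf{In}_t,\mathsf{DN}_t$.*

*Proof.* Assume $n\ge2$ and compute the modular decomposition. Call a node *deep* if it is the root or contains $\mathsf{Nest}_t$. Since $\mathsf{DN}_t$ is excluded, any two disjoint deep nodes are comparable.

Call the maximal connected non-deep nodes *pieces*. They partition $T$. A non-deep child of a deep node is either a piece or a parallel node whose children are pieces.

*Step 1: sorting the pieces.* Apply Lemma 6 to each piece, add the order of its lists to $\prec$, and close transitively. By (S1) and (S3), the result is a partial order with the same words. Every piece now has width at most some constant $W$.

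All new relations lie within pieces, because pieces are modules. Since pieces were already connected, a union of pieces has the same components as before. Lemma 4 therefore still bounds its number of large components. We keep the original tree and the original choice of deep nodes, but use the new order from now on.

*Step 2: narrowness.* For a deep node $M$, let $E(M)$ be the union of its non-deep children.

Consider a single piece, or a set of pieces that are children of one parallel node. Split the large pieces, of which there are fewer than $3t$, into singletons. Let the small pieces form one cloud. This shows that the set is $(3tW+1)$-narrow. If $M$ is parallel, this applies to $E(M)$ directly. Otherwise it applies to each non-deep child, and the quotient at $M$ has width at most $w$. In both cases $E(M)$ is $b$-narrow for $b=w(3tW+1)$, and its clouds are modules of the whole network.

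The set $\mathrm{Inc}(M)$ is a union of non-deep children of proper ancestors of $M$. Children contributed by different ancestors are mutually incomparable. Thus each component of $\mathrm{Inc}(M)$ lies in a single set $E(M')$ and is $b$-narrow. Fewer than $3t$ components are large, and the small ones form one cloud. Hence $\mathrm{Inc}(M)$ is $(3tb+1)$-narrow.

*Step 3: the recursion.* For a deep node $M$ and a convex subset $X$ of $\mathrm{Inc}(M)$, define

$$R(M,X)=\{(q,q') : \text{some word of } M\cup X \text{ leads the automaton from } q \text{ to } q'\}.$$

The network $M\cup X$ is the disjoint union of $M$ and $X$. By Lemma 7, $R(M,X)$ therefore depends only on $M$ and the signature of $X$. Only polynomially many such relations need to be computed.

Let $M_1\prec\dots\prec M_r$ be the deep children of $M$, where possibly $r=0$. By Step 2, the remaining tasks $E(M)\cup X$ have a sorting of constant size in $M\cup X$. A *cut* is a downset of $M\cup X$ that meets each list of this sorting in a prefix and includes each $M_i$ entirely or not at all. A cut is determined by the lengths of these prefixes and the number of included $M_i$. Thus the cuts can be listed in polynomial time.

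Build a digraph on the pairs $(I,q)$, where $I$ is a cut and $q$ is a state of the automaton. For cuts $I\subset J$, add an arc from $(I,q)$ to $(J,q')$ in either of two cases:

1. $J\setminus I$ is a single task whose label leads from $q$ to $q'$;
2. $J\setminus I=M_i\cup Z$ for some $Z\subseteq\mathrm{Inc}(M_i)$, and $(q,q')\in R(M_i,Z)$.

The second case is a valid recursive call. Indeed, $J\setminus I$ is convex in $M\cup X$, which is convex in $M\cup\mathrm{Inc}(M)$. The latter set includes $\mathrm{Inc}(M_i)$, so $Z$ is convex in $\mathrm{Inc}(M_i)$.

We claim that $(q,q')\in R(M,X)$ exactly when there is a path from $(\emptyset,q)$ to $(M\cup X,q')$. Given a path, concatenate linearizations witnessing its arcs. The result respects $\prec$ because cuts are downsets.

Conversely, take a linearization witnessing $(q,q')$ in which all lists appear in order. For each $i$, consider the segment from the first to the last task of $M_i$. These segments are disjoint. Since $M_i$ is a module, every other task in its segment lies in $\mathrm{Inc}(M_i)$. Every prefix that does not split a segment is a cut. The segments give arcs of the second kind, and the remaining tasks give arcs of the first kind. This proves the claim.

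Recursive calls go strictly down the tree. Storing their results by node and signature gives polynomial total time. The answer is read from $R(T,\emptyset)$. ∎

## 5 A Classification of Task Networks

The upper and lower bounds now match.

**Theorem 9.** *Let $\mathcal P$ be a hereditary class of bounded method width. If $\mathcal P$ includes one of $\mathsf{Ch}$, $\mathsf{Out}$, $\mathsf{In}$, $\mathsf{DN}$, then PLAN VERIFICATION, PLAN EXISTENCE and ACTION EXECUTABILITY are hard on $\mathcal P$. Otherwise, they are tractable on $\mathcal P$.*

*Proof.* Hardness was shown in Section 3. In the other case, there is a $t$ such that no member of $\mathcal P$ contains $\mathsf{Ch}_t$, $\mathsf{Out}_t$, $\mathsf{In}_t$ or $\mathsf{DN}_t$. Apply Observation 1 and Theorem 8. ∎

The assumption on method width cannot be dropped unless P = NP, as we prove in the appendix.

**Observation 3.** *The three problems of Theorem 9 are hard on some hereditary class that includes none of the four families.*

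**Reaching a State.** A solution to STATE REACHABILITY may leave tasks unexecuted. Out-stars are then harmless unless another part of the network can force their use.

**Theorem 10.** *Let $\mathcal P$ be a hereditary class of bounded method width. If $\mathcal P$ includes one of*

$$\mathsf{Ch},\quad \mathsf{In},\quad \mathsf{DN},\quad \mathsf{Out}^\top,\quad \mathsf{Out}\parallel C,\quad \mathsf{Out}\parallel\Lambda,$$

*then STATE REACHABILITY is hard on $\mathcal P$. Otherwise, it is tractable on $\mathcal P$.*

*Proof.* Only tractability remains. Let $w$ bound the method width, and choose $t\ge\max(2,w)$ so that $\mathcal P$ omits the $t$-th member of all six families. Fix the bound $k$ on the number of states, and merge equivalent actions.

Call a copy $Z$ of $C_t$ or $\Lambda_t$ a *blocker*, and call a network without blockers *flat*. Let $I_Z$ be the set of tasks that are neither in $Z$ nor above a task of $Z$.

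*Claim 1. For $t'=t\cdot4^{t+1}$, the set $I_Z$ does not contain $\mathsf{Out}_{t'}$.*

Suppose it does. The *type* of a task in $I_Z$ is the set of its successors in $Z$, so there are at most $2^{t+1}$ types. By the pigeonhole principle, there is a copy of $\mathsf{Out}_t$ whose centres share one type and whose leaves share one type. The type of the leaves is a subset of the type of the centres.

If the leaves have nonempty type, we obtain $\mathsf{Out}_t^\top$. If the centres have empty type, we obtain $\mathsf{Out}_t\parallel Z$. Otherwise, some $z\in Z$ is above all centres and incomparable to all leaves. Take $z$, the centres, and one leaf of each star. Their comparability graph is a star with every edge subdivided once. They form a prime subposet of width $t+1>w$. All three cases are excluded, which proves the claim.

*Claim 2. There is a constant $c$ with the following property. If a flat network of method width at most $w$ has a word leading from a state $s$ to a target state, then one of its downsets of size at most $c$ has such a word.*

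In a flat network, the predecessors of a task have height and width below $t$, so there are fewer than $t^2$ of them. Extend each label by this number. Each non-parallel quotient has fewer than $tw$ elements, and parallel nodes can be split into binary ones. These networks are thus described by terms over a finite signature, with substitutions as operations and extended labels as constants.

Kruskal's theorem [1960] states that terms over a finite signature are well-quasi-ordered by homeomorphic embedding. By induction on terms, such an embedding gives an embedding of the corresponding networks as an induced subposet, preserving extended labels. Its image is a downset, since it preserves the number of predecessors of every task.

Among the networks satisfying the hypothesis of the claim, there are therefore finitely many such that each of the others has one of them as a downset. Let $c$ bound their sizes, over the finitely many choices of state transition graph, state $s$ and set of targets. This proves the claim.

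Now let $v_1,\dots,v_r$ be a shortest solution, and suppose that $r>c$. Let $j\le r$ be least such that $T\setminus\{v_1,\dots,v_j\}$ is flat, and let $j=r$ if there is no such index. Claim 2, applied to $v_{j+1},\dots,v_r$, gives $r-j\le c$. In particular, $j\ge1$.

The set $T\setminus\{v_1,\dots,v_{j-1}\}$ contains a blocker $Z$. Since $\{v_1,\dots,v_{j-1}\}$ is a downset disjoint from $Z$, it lies in $I_Z$. The whole solution thus lies in $I_Z\cup K$ for a set $K$ of at most $c+1$ tasks.

The algorithm first tests all solutions of length at most $c$. It then enumerates the polynomially many pairs $(Z,K)$. For each pair it takes the largest downset of $T$ inside $I_Z\cup K$. By Claim 1, this downset does not contain $\mathsf{Out}_{t'+c+1}$, so Theorem 8 applies with that index. We accept if one of these downsets has a solution. This is sound because a solution in a downset is also a solution in $N$. ∎

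**Cover Graphs.** The *cover graph* of a network is its undirected Hasse diagram. The *vertex integrity* of a graph $G$ is the minimum, over vertex sets $S$, of $|S|$ plus the size of the largest component of $G-S$.

**Theorem 11.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. On the shapes whose cover graph is in $\mathcal G$, all four problems are tractable if $\mathcal G$ has bounded vertex integrity, and hard otherwise.*

*Proof.* Suppose that vertex integrity is bounded, and find a witnessing set $S$ by exhaustive search. Group the components of $G-S$ by isomorphism type, taking into account labels, arc directions, and arcs to and from each task of $S$. There are constantly many groups, and each is a bundle in the directed Hasse diagram.

With singleton lists for $S$, Lemma 5 gives a sorting of $T$ of constant size. ACCEPTANCE is then solved by the search over cuts in Theorem 8, using only arcs of the first kind.

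Now suppose that vertex integrity is unbounded. Given $t$, choose $h$ so that every connected graph on $h$ vertices has a $t$-vertex path or a vertex of degree at least $t$. A graph of vertex integrity above $2th$ has $2t$ disjoint connected subgraphs on $h$ vertices. Otherwise, deleting a maximal family of them would remove at most $(2t-1)h$ vertices and leave components of size below $h$.

Hence $\mathcal G$ includes the cover graph of $\mathsf{Ch}_t$ or that of $\mathsf{In}_t$. One alternative holds for infinitely many $t$. By closure under subgraphs, $\mathcal G$ then includes the cover graphs of all subposets of that family. All four problems are hard on both families. ∎

## 6 Concluding Remarks

For hereditary classes of bounded method width, and with constantly many states or actions as in Table 1, three of the four planning problems have exactly four sources of hardness. STATE REACHABILITY has six. The double nest shows that two concurrent calls of one simple recursive method already produce a hard shape.

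Observation 3 shows that arbitrary hereditary classes have further obstructions, and we leave their classification open. The constant $c$ in Theorem 10 comes from a well-quasi-ordering argument, and we give no explicit bound on it. Finally, our inputs are already decomposed. It would be interesting to classify recursive sets of methods by the complexity of planning when the decomposition must also be found.

## References

- A. Amarilli, M. L. Ba, D. Deutch, and P. Senellart. Possible and certain answers for queries over order-incomplete data. In *TIME*, 2017. Corrected version: arXiv:1707.07222.
- A. Amarilli and C. Paperman. Topological sorting with regular constraints. In *ICALP*, 2018.
- A. R. Balasubramanian. Context bounded plans for hierarchical task networks. arXiv:2612.19684, 2026.
- M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *Int. J. Comput. Geom. Appl.*, 22(3), 2012.
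- H. L. Bodlaender and M. Mallem. The parameterized complexity of scheduling with precedence delays: Shuffle product and directed bandwidth. arXiv:2605.03727, 2026.
- C. Brand, R. Ganian, F. Mc Inerney, and S. Wietheger. A structural complexity analysis of hierarchical task network planning. In *IJCAI*, 2025. arXiv:2401.14174.
- W. Czerwiński, S. Lasota, R. Lazić, J. Leroux, and F. Mazowiecki. The reachability problem for Petri nets is not elementary. In *STOC*, 2019.
- R. Diestel. *Graph Theory*, 4th edition. Springer, 2012.
- V. Dujmović and D. R. Wood. Stacks, queues and tracks: Layouts of graph subdivisions. *Discrete Math. Theor. Comput. Sci.*, 7, 2005.
- K. Erol, J. Hendler, and D. Nau. Complexity results for HTN planning. *Ann. Math. Artif. Intell.*, 18, 1996.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Trans. Amer. Math. Soc.*, 95, 1960.
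- S. Lin and P. Bercher. Was fixing this really that hard? On the complexity of correcting HTN domains. In *AAAI*, 2023.
- R. H. Möhring and F. J. Radermacher. Substitution decomposition for discrete structures and connections with combinatorial optimization. *Ann. Discrete Math.*, 19, 1984.
- J. B. Sidney and G. Steiner. Optimal sequencing by modular decomposition: Polynomial algorithms. *Oper. Res.*, 34(4), 1986.
- M. K. Warmuth and D. Haussler. On the complexity of iterated shuffle. *J. Comput. Syst. Sci.*, 28(3), 1984.

## A Appendix: Proof Details

**Proof of Theorem 3.** We reduce from PLANAR MONOTONE RECTILINEAR 3-SAT, which is NP-complete [de Berg and Khosravi, 2012]. Each clause has at most three literals, all positive or all negative. The input includes a drawing without crossings. Variables are segments on one horizontal line, positive clauses are horizontal segments above it, and negative clauses are horizontal segments below it. Vertical *legs* join clauses to their variables.

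*Selections.* Call the horizontal lines through the variables and the clauses *levels*, and number them from bottom to top. Form a graph whose vertices are the variables, the clauses, and the points at which a leg crosses a level. Its edges are the resulting parts of the legs.

Variables and crossing points are *switches*. Each switch has an upper and a lower *port*, shared by all its edges on that side. A clause has one port per leg. A *selection* picks one port of every vertex so that no edge has both ends picked.

The formula is satisfiable exactly when a selection exists. Given a satisfying assignment, let true variables pick their lower port and false variables their upper port. Let each clause pick the leg of a true literal. Crossing points on these legs pick the port facing the variable, and all other crossing points pick the port facing the clause. This is a selection.

Conversely, given a selection, follow the leg picked by a clause. By induction along the leg, every edge on it has its clause-side end picked. The variable therefore does not pick the port facing this clause. Setting a variable to true exactly when it picks its lower port satisfies every clause.

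*The layout.* Give the strip between levels $i$ and $i+1$ colour 1 if $i$ is odd, and colour 2 otherwise. Extend this alternation to the two outer half-planes. Edges take the colour of their strip, and ports take the colour of the region they face. A switch has one port of each colour, while all ports of a clause have the same colour.

List the vertices level by level, from left to right within a level. The *first half* of the layout consists of the vertices on odd levels in this order. The *second half* consists of the vertices on even levels in reverse order.

*The gadgets.* We construct a plan $p$ and two chains of tasks, called *spines*. Each vertex has the three *cores* given below. Underlined tasks represent its ports, taken from left to right in the case of a clause. A port of colour $i$ lies on spine $i$.

| Vertex | Core in $p$ | Cores in the spines |
|---|---|---|
| switch | $z\,\mu_1\mu_2\,z$ | $\underline z$ in each spine |
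| clause with $r\le3$ ports of colour $i$ | $\bigl((zy)^3\mu_i\,z^3\,\#_i\bigr)^r$ | $(zz\underline z\,\#_i)^r$ in spine $i$, and $(zy)^3$ in the other spine |

For vertices in the second half, reverse all three cores. There are finitely many resulting gadget types $\tau$, and each receives a new letter $h_\tau$. In layout order, a vertex of type $\tau$ contributes

- $h_\tau\#_1\#_2\,(\text{core})\,\#_1\#_2$ to $p$;
- $h_\tau\#_1\,(\text{core})\,\#_1$ to spine 1;
- $\#_2\,(\text{core})\,\#_2$ to spine 2.

A *placement* maps the spine tasks injectively to positions of $p$ with matching letters, preserving the order of each spine. The letter $\#_i$ occurs equally often in $p$ and in spine $i$, so the positions of these tasks are forced.

A port of colour $i$ is thus confined between two consecutive occurrences of $\#_i$. Exactly one $\mu_i$ lies between them, and we call it the port's *marker*. A port in the first half is *good* if it is placed before its marker. A port in the second half is *good* if it is placed after its marker. All other ports are *bad*. We need two facts.

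- **(A)** In every placement, every vertex has a bad port.
- **(B)** For any choice of one port per vertex, there is a placement in which all other ports are good and every spine task stays within its vertex's factor of $p$.

By symmetry, it suffices to check a vertex in the first half. At a switch, exactly the port that takes the first $z$ is good, and either port can take it.

At a clause, a port is good exactly when spine $i$ takes all three letters $z$ before the marker in that block. If all ports are good, the letters $y,z$ left for the other spine form $(y^3z^3)^r$. For $r\le3$, this word has no subsequence $(zy)^3$, which proves (A). For (B), let spine $i$ use the final $z^3$ in the block of the chosen port, and the first three letters $z$ in every other block. The other spine then uses $(zy)^3$ in the chosen block.

*The windows.* Fix a colour $i$, and list its edges $e_1,\dots,e_m$ strip by strip, from left to right within a strip. Let $u_j$ and $v_j$ be the ports of $e_j$ in the first and second half, respectively. Edges do not cross, and each level borders at most one strip of each colour. Hence on spine $i$ we have

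$$u_1\preceq\dots\preceq u_m\prec v_m\preceq\dots\preceq v_1.$$

Let $d_j+1$ be the number of letters $\mu_i$ in $p$ from the marker of $u_j$ to the marker of $v_j$, both included. Then $d_1\ge\dots\ge d_m\ge1$. Set $d_{m+1}=0$. For each $j$, add $d_j-d_{j+1}$ *window tasks* labelled $\mu_i$, above $u_j$ and below $v_j$.

Do this for both colours. Finally, add isolated tasks labelled $z,y,\mu_1,\mu_2$ until every letter occurs as often in the network as in $p$. This completes $N$.

*Correctness.* Exactly $d_j$ tasks labelled $\mu_i$ are required to lie between $u_j$ and $v_j$. In a placement, the number of positions labelled $\mu_i$ between these two ports is

$$d_j+1-(\text{number of bad ports among } u_j,v_j).$$

If $p$ is a word of $N$, no edge can therefore have two bad ports. By (A), we can pick one bad port per vertex, and this is a selection.

Conversely, apply (B) to a selection. Every window $j$ then has at least $d_j$ positions labelled $\mu_i$. Since the windows of colour $i$ are nested, we can assign their tasks greedily from the innermost window outwards. The isolated tasks fill the remaining positions, so $p$ is a word of $N$.

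*Rigidity.* Let $\mathcal A$ have one state that is both initial and final. For each type $\tau$, attach to it a cycle spelling the factor that a vertex of type $\tau$ contributes to $p$. An accepted word is determined by its subsequence of letters $h_\tau$. In a word of $N$, spine 1 fixes this subsequence. Hence $(N,p)$ is $\mathcal A$-rigid, and Lemma 1 applies.

*The shape.* Consider posets built from the empty poset by steps that each add a least, a greatest or an isolated element. By induction, a poset built in $t$ steps is contained in $\mathsf{Nest}_t$.

A spine with its window tasks can be built in this way. Start with the part of the spine strictly between $u_m$ and $v_m$. For $j=m,\dots,1$, add the tasks of window $j$ as isolated elements. Then extend the spine, by least and greatest elements, to everything strictly between $u_{j-1}$ and $v_{j-1}$, or to the whole spine if $j=1$. If $m=0$, the spine is just a chain.

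Add all isolated tasks, including the helpers, to the part containing spine 1 in further steps. For STATE REACHABILITY, add the goal task as the greatest element of that part. In every case, the shape is contained in some $\mathsf{DN}_t$. ∎

**Proof of Observation 3.** In the preceding construction, additionally require all spine tasks of each vertex to precede all spine tasks of the next vertex in the layout. The placements in (B) satisfy these constraints, so the reduction stays correct and rigid. Let $\mathcal P$ consist of all subposets of the resulting shapes, with the isolated helpers included.

The non-spine tasks form an antichain. Indeed, the spine predecessors of a window task lie in the first half and its spine successors lie in the second half. Every comparable pair therefore includes a spine task. The spine tasks have width at most two, so $\mathcal P$ omits $\mathsf{Ch}_3$, $\mathsf{Out}_3$ and $\mathsf{In}_3$.

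Finally, $\mathsf{DN}_t$ has two mutually incomparable chains of $2t+1$ elements. In a copy of it, each of these chains would have at least $2t$ spine tasks. Incomparable spine tasks belong to the same gadget, and gadgets have bounded size. Thus $\mathcal P$ omits $\mathsf{DN}_t$ for large $t$. ∎

**Proof of Lemma 6.** Let $Z_0$ be empty. Obtain $Z_{j+1}$ from $Z_j$ by adding an isolated, a greatest or a least element when $j$ is congruent to $0$, $1$ or $2$ modulo $3$, respectively. Thus $Z_{3t}=\mathsf{Nest}_t$.

For a node $M$ of the modular decomposition, let $\nu(M)$ be the largest $j$ such that $M$ contains $Z_j$. Let $\lambda(M)$ be the largest number of disjoint, mutually incomparable, large connected subsets of $M$. Both quantities are monotone under inclusion. Both are below $3t$, by assumption and by Lemma 4. They can be computed by inspecting subsets of constant size, since every large connected set has a connected subset of size exactly $\ell$.

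The *rank* of $M$ is $\nu(M)+\lambda(M)$, which lies between $1$ and $6t$. Define

$$W_0=1,\qquad W_\rho=(2w+3t)W_{\rho-1}+(w+1)\beta\ell.$$

We show by induction on $\rho$ that every node $R$ of rank $\rho$ has a sorting of size at most $W_\rho$. Write $W=W_{\rho-1}$. By (S3), we may work inside $R$. The children of a series node are not series and have no greater rank. By (S2), it therefore suffices to treat the case that $R$ is not series.

Let $M\subseteq R$ be a minimal node of rank $\rho$. Then $\lambda(M)=\lambda(R)$ and $\nu(M)=\nu(R)$. Denote the latter value by $j$. The children of $M$ have smaller rank, so $M$ has a sorting of size at most

- $1$, if $M$ is a leaf;
- $wW$, if $M$ is a non-parallel inner node;
- $3tW+\beta\ell$, if $M$ is parallel, since its small children together form a module that is a cloud.

If $M=R$, we are done. Otherwise, let $S=\mathrm{Inc}(M)\cap R$. This set is nonempty because $R$ is not series. Hence $j\not\equiv0\pmod3$, as otherwise $R$ would contain $Z_{j+1}$. Moreover, $S$ is a cloud, since a large component of $S$ would give $\lambda(R)>\lambda(M)$.

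Suppose that $j\equiv1\pmod3$. No task of $R$ lies above $M$, since such a task would give $Z_{j+1}$. So $R=M\cup S\cup L$, where $L$ is the set of tasks of $R$ below $M$. Let $M=M_0\subset M_1\subset\dots\subset M_r=R$ be the path in the tree. Let $S_i$ and $L_i$ be the parts of $S$ and $L$ in $M_i\setminus M_{i-1}$. Both are unions of children of $M_i$, and $L_i$ is empty if $M_i$ is parallel.

*Sorting $L$.* A child within $L_i$ does not contain $Z_j$, since a task of $M$ would extend this copy to $Z_{j+1}$. Such children therefore have smaller rank, and $L_i$ has a sorting of size at most $wW$. Since $L_i\prec L_{i'}$ whenever $i>i'$, rule (S2) gives the same bound for $L$.

*Sorting $S$.* Different sets $S_i$ are mutually incomparable. A task of $S_i$ has no successor in $R\setminus S$, since it would then lie below $M$. Its predecessors in $R\setminus S$ are

$$\text{all of } L_{i+1}\cup\dots\cup L_r,\ \text{together with a subset of } L_i.\tag{1}$$

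We divide the components of $S_i$ into at most $w$ groups, so that in any group with several components all tasks have the same predecessors in $L$. If $M_i$ is parallel, one group suffices. Otherwise, the children within $S_i$ induce a subposet of the quotient with at most $w$ components, and each of these defines a group. A group made from several children is connected. A group made from one child is a module. In both cases, the requirement holds.

For each $i$, number the groups by distinct integers from $1$ to $w$. Collect all components of $S$ that have the same group number and the same isomorphism type, and order them by decreasing $i$. By (1) and the choice of groups, each collection is a bundle. There are at most $w\beta$ bundles, so Lemma 5 gives a sorting of $S$ of size at most $w\beta\ell$.

By (S1), the sortings of $M$, $L$ and $S$ combine into one of size at most $W_\rho$.

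If $j\equiv2\pmod3$, no task of $R$ lies below $M$, and no node of $R$ above $M$ contains $Z_j$. The same argument then applies with the order and all lists reversed.

The construction recurses only on disjoint nodes and does polynomial work at each. It therefore yields a sorting of size at most $W_{6t}$ in polynomial time. ∎
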